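\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Eav}{\cE_{\mathrm{av}}}
\newcommand{\Ewc}{\cE_{\mathrm{wc}}}
\newcommand{\EH}{\cE_{\mathrm{Hell}}}
\newcommand{\dhh}{d_{\mathrm{Hell}}}

\begin{document}

\title{How Far Can Posterior-Based Experimental Design Be Improved?
Sharp Results For The Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
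When a Gaussian process replaces an expensive likelihood, it is natural to draw its training points from the posterior or from an inflated version of it. Helin, Stuart, Teckentrup and Zygalakis justified this rule for Sobolev kernels and illustrated it with the Gaussian kernel. We determine what the rule achieves for the Gaussian kernel, and how much other design measures can gain. For posteriors with Gaussian tails in any dimension, every fixed design density gives the same exponential rate, in the weighted $L^2$-norm and in Hellinger distance, and this rate is strictly suboptimal. For a one-dimensional Gaussian posterior with variance $s^2$ we find the mean squared error up to a factor $1+o(1)$. We also prove a sharp lower bound over all design measures, including those that depend on the number $N$ of points. If $s^2\le\lambda^2/8$, where $\lambda$ is the correlation length, then asymptotically no design measure improves on the posterior by a factor as large as $\sqrt{\ee}$, although deterministic designs gain more than $1.97^N$. If $s^2>\lambda^2/4$, a design variance proportional to $N$ gains an exponential factor.
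\end{abstract}

\section{Introduction}

Many inverse problems come with a forward model that can be run only a modest number of times. Bayesian inference then rests on a surrogate, often a Gaussian process, and one has to decide where the runs should be made.

Helin, Stuart, Teckentrup and Zygalakis \cite{hstz} bound the Hellinger error of the surrogate posterior by regression errors in the $L^2$-norm weighted by the true posterior. For kernels of Sobolev type, they show that independent training points, drawn where the posterior is not negligible, give almost the optimal rate. Their bounds favour a design measure that resembles the posterior but has somewhat heavier tails. Their experiments, however, use the Gaussian kernel, which their convergence theorem does not cover. With posterior $\cN(1,1)$ and design measure $\cN(1,\sigma^2)$, they observe a rate that does not depend on $\sigma$, and an error that is smallest when $\sigma^2$ is near the posterior variance.

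This paper asks how far that design rule can be improved for the Gaussian kernel. We show first that the rate is independent of the design measure in a strong sense. All random designs that stay on the scale of the posterior, and satisfy a mild entropy condition, converge at the rate of a Taylor expansion about a single point. The design measure shows up only in lower order factors, which we compute in one dimension. We then optimize over all design measures in one dimension. For a concentrated Gaussian posterior the optimum is approached by shrinking the design to the mode, and the posterior is within a factor $\sqrt{\ee}$ of it. For a diffuse Gaussian posterior, and for a uniform posterior, the loss is exponential.

The paper is organized as follows. Section \ref{sec:inv} describes the posteriors, the surrogate and the error measures, and recalls the rate of the best deterministic design. Section \ref{sec:rand} treats random designs and compares the results with earlier work. The main new results are Theorems \ref{thm:rate}, \ref{thm:const} and \ref{thm:best}. Section \ref{sec:ex} returns to the two experiments of \cite{hstz}. All proofs are in the appendix.

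\section{Bayesian Inverse Problems and Gaussian Process Surrogates}\label{sec:inv}

Subsection \ref{ssec:bip} specifies the class of posteriors and subsection \ref{ssec:gp} the surrogate. In subsection \ref{ssec:err} we define three error measures and record how small they can be made.

\subsection{Bayesian Inverse Problems}\label{ssec:bip}

An unknown $u\in\R^d$ with prior $\mu_0$ is observed through $y=\mathcal G(u)+\eta$, where $\eta\sim\cN(0,\Gamma)$. The posterior is
\[
\mu^y(\mathrm du)\propto\exp(-\Phi(u))\,\mu_0(\mathrm du),\qquad
\Phi(u)=\tfrac12|\Gamma^{-1/2}(y-\mathcal G(u))|^2,
\]
where $|\cdot|$ is the Euclidean norm. We write $\pi^y$ for its density.

\begin{assumption}\label{ass}
There are a constant $C_0$ and a Gaussian measure $\gamma=\cN(0,\Sigma)$, where $\Sigma$ has eigenvalues $s^2=s_1^2\ge\dots\ge s_d^2>0$, such that
\[
\Big|\log\frac{\mathrm d\mu^y}{\mathrm d\gamma}(u)\Big|\le C_0(1+|u|)\qquad\text{for all }u\in\R^d .
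\]
\end{assumption}

This holds whenever the prior is a nondegenerate Gaussian and $\mathcal G$ is the sum of a linear map and a bounded map. The posterior may be multimodal.

\subsection{Gaussian Process Regression}\label{ssec:gp}

Throughout we use exact function values, a zero prior mean and the kernel
\[
k(u,u')=\exp\Big(-\frac{|u-u'|^2}{2\lambda^2}\Big)
\]
with a fixed correlation length $\lambda$. Let $H_k$ be its reproducing kernel Hilbert space on $\R^d$, and let $\mathcal B$ be the unit ball of $H_k$. Functions in $\mathcal B$ are bounded by one.

Given training points $D_N=\{u^1,\dots,u^N\}$, we write $m_N^f$ and $k_N$ for the predictive mean and covariance \cite{rw}. The residual $f-m_N^f$ is the orthogonal projection of $f\in H_k$ onto the functions that vanish on $D_N$, and
\begin{equation}\label{eq:power}
k_N(u,u)=\sup\{f(u)^2:\ f\in\mathcal B,\ f(D_N)=0\};
\end{equation}
see \cite[Proposition 2]{hstz}.

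\subsection{Error Measures and the Best Design}\label{ssec:err}

The Hellinger bounds of \cite[Corollary 1]{hstz} lead to the two squared errors
\[
\Ewc(D_N)=\sup_{f\in\mathcal B}\|f-m_N^f\|_{L^2_{\mu^y}}^2,\qquad
\Eav(D_N)=\int k_N(u,u)\,\mu^y(\mathrm du).
\]
The second is the mean of $\|f-m_N^f\|^2_{L^2_{\mu^y}}$ when $f$ is drawn from the Gaussian process prior.

We also want lower bounds for the posterior itself, valid for every surrogate. Let $\mu_f\propto\ee^{-f}\mu^y$ be the posterior with negative log-likelihood $\Phi+f$, and set
\[
\EH(D_N)=\inf_A\ \sup_{f\in\mathcal B}\ \dhh\big(\mu_f,A(f(D_N))\big)^2 .
\]
Here $\dhh^2$ is half the squared $L^2$-distance between square roots of densities, and $A$ ranges over all maps from data vectors to probability measures. Thus $\EH$ is the least worst-case error of a method that knows the negative log-likelihood up to an element of $\mathcal B$ and evaluates it on $D_N$.

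\begin{proposition}\label{prop:compare}
Let $\cE_0(D_N)$ be the supremum of $\|f\|^2_{L^2_{\mu^y}}$ over all $f\in\mathcal B$ with $f(D_N)=0$ and $\int f\dd\mu^y=0$. There are absolute constants $c,C>0$ such that each $\cE\in\{\Ewc,\Eav,\EH\}$ satisfies
\[
c\,\cE_0(D_N)\le\cE(D_N)\le C\,\Eav(D_N).
\]
\end{proposition}

From now on $\cE$ denotes any of the three error measures. We put
\[
n=(d!\,N)^{1/d},\qquad
\kappa_j=\operatorname{arcosh}\Big(1+\frac{\lambda^2}{2s_j^2}\Big),\qquad
\bar\kappa=(\kappa_1\cdots\kappa_d)^{1/d},\qquad
q=\frac{2s^2}{\lambda^2+2s^2}=\frac1{\cosh\kappa_1}.
\]
The polynomials of degree at most $n$ form a space of dimension about $N$.

\begin{proposition}\label{prop:opt}
Under Assumption \ref{ass}, $\inf_{D_N}\cE(D_N)=\exp(-(\bar\kappa+o(1))\,n)$ as $N\to\infty$.
\end{proposition}

Proposition \ref{prop:opt} serves only as a benchmark. It follows from the known spectrum of the kernel \cite{fhw,rw} and from volume sampling \cite{bbc}.

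\section{Sharp Error Bounds for Random Designs}\label{sec:rand}

In subsection \ref{ssec:rate} we find the rate of designs on the scale of the posterior, in any dimension. Subsection \ref{ssec:const} gives the exact asymptotics in one dimension, and subsection \ref{ssec:best} optimizes over the design measure.

\subsection{The Rate Does Not Depend on the Design Measure}\label{ssec:rate}

\begin{theorem}[Universal rate]\label{thm:rate}
Suppose Assumption \ref{ass} holds. Let $\nu$ be any probability measure on $\R^d$ with a Lebesgue density, and let $\sigma_N>0$ satisfy $\sigma_N^2/n\to0$. Let $u^i=\sigma_NX_i$, where $(X_1,\dots,X_N)$ has law $P_N$.
\begin{enumerate}
\item[(i)] If the relative entropy satisfies $\mathrm{KL}(P_N\,\|\,\nu^{\otimes N})=O(N)$, then
\[
-\frac1n\log\cE(D_N)\longrightarrow\log\frac1q=\log\cosh\kappa_1\qquad\text{in probability.}
\]
\item[(ii)] If $P_N\le C^N\nu^{\otimes N}$ for some $C$, then the convergence is almost sure. The same limit holds with $\cE(D_N)$ replaced by $\EE[\cE(D_N)]$ or by $\sup_{f\in\mathcal B}\EE\|f-m_N^f\|^2_{L^2_{\mu^y}}$.
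\end{enumerate}
\end{theorem}

Part (ii) covers independent draws from the posterior, a tempered posterior or the prior, inflated by any factor $o(N^{1/(2d)})$. For a Gaussian posterior it covers uniform draws from a set $\{\pi^y>N^{-a}\}$, which is the truncation used in \cite[Theorem 3]{hstz}. It also covers Markov chains whose initial law and transition laws are bounded by $C\nu$.

Part (i) covers any points $a^1,\dots,a^N$ with $\sum_i\EE|a^i|^2=O(N)$, such as a grid in a fixed box or the output of a stable sampler, once independent $\cN(0,\delta^2I)$ noise of any fixed size $\delta>0$ is added. Indeed, with $\nu=\cN(0,\delta^2I)$ the relative entropy is at most $\sum_i\EE|a^i|^2/(2\delta^2)$, by convexity.

Since $\log\cosh\kappa_1<\kappa_1\le\bar\kappa$, none of these designs has the optimal rate. As the target error tends to zero, they need
\[
\frac{\kappa_1\cdots\kappa_d}{(\log\cosh\kappa_1)^d}
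\]
times as many model runs as the best design. For $\Sigma=\lambda^2I$ this factor is about $2.37^d$. Moreover, the rate in Theorem \ref{thm:rate} depends only on the largest eigenvalue of $\Sigma$. Directions that are well informed by the data do not improve it, even when the points are drawn from the posterior. For $d=2$, $s_1=\lambda$ and $s_2=\lambda/100$, the factor is about $54$.

\subsection{Exact Asymptotics in One Dimension}\label{ssec:const}

Now let $d=1$, and let the training points be independent with law $\nu$. We study
\[
e(N,\nu)=\EE_\nu[\Eav(D_N)],
\]
which is the criterion of \cite[Section 4]{hstz} averaged over $f$ from the Gaussian process prior. Since the kernel is stationary, we may centre the posterior at zero. Put
\[
a_N=\frac{q^N}{\sqrt{\pi(1-q)N}} .
\]

\begin{theorem}[Dependence on the design measure]\label{thm:const}
Suppose $\mu^y=\cN(0,s^2)$, and suppose $\nu$ has no atoms, mean zero and finite variance $\sigma^2$. Then
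\[
\lim_{N\to\infty}\frac{e(N,\nu)}{a_N}
=\exp\Big(\frac{\sigma^2}{2s^2}\cdot\frac{\lambda^2-4s^2}{\lambda^2+2s^2}\Big).
\]
\end{theorem}

Only the variance of $\nu$ matters, and the limit is monotone in it. Oversampling the tails helps if $s>\lambda/2$, with no finite optimal amount, and it hurts if $s<\lambda/2$. Informally, two effects compete. Spreading the points lowers the error in both tails of the posterior. It also makes their centre fluctuate, which raises the error in one tail by more than it lowers it in the other.

\subsection{The Best Design Measure}\label{ssec:best}

Theorem \ref{thm:const} leaves open whether a design measure tailored to $N$ can do much better. Let
\[
e_*(N)=\inf_\nu e(N,\nu),
\]
where the infimum is over all Borel probability measures on $\R$.

\begin{theorem}[Optimal independent sampling]\label{thm:best}
Suppose $\mu^y=\cN(0,s^2)$.
\begin{enumerate}
\item[(i)] If $s^2\le\lambda^2/8$, then $e_*(N)/a_N\to1$. Consequently
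\[
\lim_{N\to\infty}\frac{e(N,\mu^y)}{e_*(N)}
=\exp\Big(\frac12\cdot\frac{\lambda^2-4s^2}{\lambda^2+2s^2}\Big)<\sqrt{\ee}.
\]
\item[(ii)] If $s^2>\lambda^2/4$, there are $\varepsilon>0$ and $q'<q$ such that $e(N,\cN(0,\varepsilon N))\le(q')^N$ for all large $N$. Consequently $e(N,\mu^y)/e_*(N)$ grows exponentially.
\end{enumerate}
\end{theorem}

Part (i) is the regime of informative data. There the rule of \cite{hstz} is optimal among all independent designs up to a factor below $1.65$, and the constant $\sqrt\ee$ is approached as $s/\lambda\to0$. By Theorem \ref{thm:const}, the remaining gain comes from letting the design variance tend to zero. The points stay distinct, and act like derivative data at the mode.

Independence itself is costly in this regime. We have $q\,\ee^{\kappa_1}=2/(1+\ee^{-2\kappa_1})>1.97$, so by Proposition \ref{prop:opt},
\[
e_*(N)\ge1.97^N\inf_{D_N}\Eav(D_N)\qquad\text{for all large }N.
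\]

We do not determine $e_*(N)$ for $\lambda^2/8<s^2\le\lambda^2/4$, nor its exact rate in case (ii). Part (i) concerns the mean error in one dimension. It does not rule out that a widely spread design measure does better on typical realizations, or when $d\ge2$.

The tool that handles arbitrary design measures is the following inequality. It has no unspecified constants, and it factorizes over the training points.

\begin{proposition}\label{prop:product}
Let $d=1$ and $h(x)=\min(x^2,1)\exp(-\min(x^2,1))$. For all $N$ and all $u,u^1,\dots,u^N\in\R$,
\[
k_N(u,u)\ge\frac{N^N}{N!}\prod_{i=1}^Nh\Big(\frac{u-u^i}{\lambda\sqrt N}\Big).
\]
\end{proposition}

We close this section by comparing with earlier work. The problem of choosing the best sampling distribution was posed for kernel quadrature in \cite{briol}. The experiments there with $s^2=2\lambda^2$ show an optimal variance that exceeds $s^2$ and depends on $N$, in line with Theorem \ref{thm:best}(ii). For Sobolev kernels, tempered densities were recently shown to give optimal quadrature rates up to logarithms \cite{brs}; that analysis excludes the Gaussian kernel. General results on independent sampling \cite{bach,ku} use $N$-dependent densities and logarithmic oversampling. With the present spectrum they give errors of order $\exp(-c(N/\log N)^{1/d})$, which is weaker than the upper bound in Theorem \ref{thm:rate}.

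For the Gaussian kernel with a Gaussian weight, exponentially convergent deterministic quadrature rules are constructed in \cite{kog}. On bounded sets, bounds on $k_N$ in terms of the node polynomial appear in \cite{yar}, and superexponential decay of the error and of the predictive variance is studied in \cite{ko,ks}. In our setting the error is carried by points at distance of order $\sqrt n$ from the mode, so estimates on a fixed bounded set do not determine it. We are not aware of earlier exact asymptotics for $e(N,\nu)$ or $e_*(N)$.

Several ideas in the proofs are borrowed. That spans of exponentials turn into polynomial spaces when a fixed number of points coalesce goes back to \cite{dbr}; we need a quantitative version with $N\to\infty$. The counting argument in Lemma \ref{lem:norming} is that of scenario optimization \cite{cc}. The use of Blaschke products in Lemma \ref{lem:upper} is classical in optimal recovery, see e.g.\ \cite{fm}.

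\section{Examples}\label{sec:ex}

We apply the results to the two settings of \cite[Section 4]{hstz}. The experiments there use finite $N$ and the single function $f(u)=u$, which is not in $H_k$. The formulas below describe the average over $f$ as $N\to\infty$, so they do not contradict those experiments.

\begin{example}[Gaussian posterior]
Let $\mu^y=\cN(1,1)$ and $\nu=\cN(1,\sigma^2)$. Theorem \ref{thm:const} gives
\[
e(N,\nu)\sim\sqrt{\frac3{\pi N}}\Big(\frac23\Big)^N\ee^{-\sigma^2/2}\quad(\lambda=1),\qquad
e(N,\nu)\sim\sqrt{\frac{11}{9\pi N}}\Big(\frac2{11}\Big)^N\ee^{5\sigma^2/22}\quad(\lambda=3).
\]
The rate is the same for all $\sigma$, but $\sigma=1$ plays no special role. For $\lambda=3$, no design measure improves on the posterior by more than the factor $\ee^{5/22}\approx1.26$ in the limit. The best deterministic designs replace the bases $2/3$ and $2/11$ by about $0.382$ and $0.092$.
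\end{example}

\begin{example}[Uniform posterior]\label{ex:unif}
Let $\mu^y=U[-1,1]$ and $\nu=U[-\epsilon,\epsilon]$. We show in the appendix that, up to factors bounded above and below as $N\to\infty$,
\begin{equation}\label{eq:unif}
e(N,\nu)\asymp\frac{(1+\epsilon^2/3)^N}{\lambda^{2N}(N+1)!},\qquad
e_*(N)\asymp\frac1{\lambda^{2N}(N+1)!}.
\end{equation}
For every correlation length, sampling from the posterior therefore loses a factor of order $(4/3)^N$ against sampling from a tiny interval around its midpoint.
\end{example}

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

After a rotation and a rescaling we may assume that $\lambda=1$ and $\Sigma=\operatorname{diag}(s_1^2,\dots,s_d^2)$. Then $1/q=1+1/(2s^2)$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

By \cite{shs}, $H_k$ consists of the functions
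\[
f(u)=\ee^{-|u|^2/2}F(u),\qquad F(u)=\sum_\alpha c_\alpha u^\alpha,\qquad
\|f\|_{H_k}^2=\|F\|^2:=\sum_\alpha\alpha!\,c_\alpha^2<\infty,
\]
with real coefficients $c_\alpha$. We use $f$ and $F$ in this paired sense throughout. The Cauchy--Schwarz inequality gives $|F(z)|\le\ee^{|z|^2/2}\|F\|$ for $z\in\C^d$.

\begin{proof}[Proof of Proposition \ref{prop:compare}]
The inequalities $\cE_0\le\Ewc\le\Eav$ follow from the projection property and \eqref{eq:power}.

For $f\in\mathcal B$ let $Z_f=\int\ee^{-f}\dd\mu^y$. The log-density $-f-\log Z_f$ of $\mu_f$ with respect to $\mu^y$ takes values in $[-2,2]$. Hence, for $f,g\in\mathcal B$, the distance $\dhh(\mu_f,\mu_g)$ is comparable, with absolute constants, to
\[
\|f-g+\log(Z_f/Z_g)\|_{L^2_{\mu^y}}.
\]
This norm is at least the standard deviation of $f-g$ under $\mu^y$. It is at most $(1+\ee^2)\|f-g\|_{L^2_{\mu^y}}$, since $|\log(Z_f/Z_g)|\le\ee^2\|f-g\|_{L^1_{\mu^y}}$.

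Taking $g=m_N^f\in\mathcal B$ gives $\EH\le C\Ewc$. If $f$ is admissible in the definition of $\cE_0$, then $f$ and $0$ produce the same data. Any method therefore errs by at least $\frac12\dhh(\mu_f,\mu^y)$ on one of them, which gives $\EH\ge c\,\cE_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
The integral operator of $k$ on $L^2_\gamma$ has eigenvalues $\prod_j(1-\ee^{-\kappa_j})\ee^{-\kappa_j\alpha_j}$, $\alpha\in\mathbb N_0^d$; see \cite[Section 4.3.1]{rw}. List them as $\omega_1\ge\omega_2\ge\cdots$. The number of $\alpha$ with $\sum_j\kappa_j\alpha_j\le L$ lies between $L^d/(d!\,\bar\kappa^d)$ and $(L+\sum_j\kappa_j)^d/(d!\,\bar\kappa^d)$. Hence $\omega_{N+2}$ and $\sum_{j>N}\omega_j$ both equal $\exp(-\bar\kappa n+O(\log n))$.

For any design, the span of the first $N+2$ eigenfunctions contains an $f$ with $\|f\|_{H_k}=1$, $f(D_N)=0$ and $\int f\dd\mu^y=0$. It satisfies $\int f^2\dd\gamma\ge\omega_{N+2}$.

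Conversely, draw $D_N$ with density proportional to $\det[k(u^i,u^j)]$ with respect to $\gamma^{\otimes N}$. This determinant integrates to $N!\,S_N$, where $S_N$ is the $N$th elementary symmetric function of the $\omega_j$. Adding a point $u$ multiplies the determinant by $k_N(u,u)$. The mean of $\int k_N(u,u)\dd\gamma$ is therefore
\[
(N+1)S_{N+1}/S_N\le(N+1)\sum_{j>N}\omega_j .
\]

Finally, for $0\le g\le1$, splitting the integral at $|u|=n^{2/3}$ gives
\[
\int g\dd\mu^y\le\ee^{C_0(1+n^{2/3})}\int g\dd\gamma+C\ee^{-cn^{4/3}},
\]
and the same holds with $\mu^y$ and $\gamma$ exchanged. Both bounds thus pass from $\gamma$ to $\mu^y$, and Proposition \ref{prop:compare} completes the proof.
\end{proof}

Theorem \ref{thm:rate} needs two lemmas. Let $\cP_m$ be the space of real polynomials on $\R^d$ of total degree at most $m$, and let $[p]$ be the largest absolute value of a coefficient of $p$.

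\begin{lemma}\label{lem:remez}
For each cube $Q\subset\R^d$ there is a constant $C_Q$ such that, for all $m\ge1$, $t>0$ and nonzero $p\in\cP_m$,
\[
\operatorname{vol}\{x\in Q:\ |p(x)|\le t^m[p]\}\le C_Q\,t.
\]
\end{lemma}

\begin{proof}
We may enlarge $Q$ so that it contains $[-1,1]^d$. The Remez inequality of \cite{bg} states that
\[
\sup_Q|p|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}E}\Big)^m\sup_E|p|
\]
for every $E\subseteq Q$ of positive volume. By Bernstein's inequality, a univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit disc. Applying this in each variable and using Cauchy's estimate gives $[p]\le3^{dm}\sup_Q|p|$. Now take $E$ to be the set in the statement.
\end{proof}

\begin{lemma}\label{lem:norming}
Let $X_1,\dots,X_N$ be independent with a law $\nu$ that has a Lebesgue density, and let $\varepsilon\in(0,1)$ and $K>0$. There are a cube $Q$ and a constant $A\ge1$, depending only on $\nu$, $\varepsilon$ and $K$, with the following property. If $m\ge1$ and $M:=\dim\cP_m\le(1-\varepsilon)N$, then with probability at least $1-\ee^{-KN}$,
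\[
[p]\le A^m\max_{i:\,X_i\in Q}|p(X_i)|\qquad\text{for all }p\in\cP_m .
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $6(2\eta)^\varepsilon\le\ee^{-K}$, and a cube $Q$ with $\nu(\R^d\setminus Q)\le\eta$. Then choose $A$ so large that sets of volume at most $C_Q/A$ have $\nu$-measure at most $\eta$.

The probability that fewer than $M$ points lie in $Q$ is at most $2^N\eta^{N-M}$. Almost surely, any $M$ of the points are unisolvent for $\cP_m$. So if at least $M$ points lie in $Q$, the polytope
\[
\mathcal K=\{p\in\cP_m:\ |p(X_i)|\le1\text{ whenever }X_i\in Q\}
\]
is bounded. The convex function $[\,\cdot\,]$ then attains its maximum over $\mathcal K$ at a vertex, and each vertex interpolates values $\pm1$ at $M$ of the points.

Fix $M$ indices and $M$ signs, and condition on the corresponding points. This determines the interpolant $p$. If $[p]>A^m$, then Lemma \ref{lem:remez} gives $\nu\{x\in Q:|p(x)|\le1\}\le\eta$. The conditional probability that $p\in\mathcal K$ is then at most $(2\eta)^{N-M}$.

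There are $\binom NM2^M\le3^N$ choices of indices and signs. The total probability of failure is thus at most $2\cdot3^N(2\eta)^{\varepsilon N}\le\ee^{-KN}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We first take $P_N=\nu^{\otimes N}$ and show that, for all $\delta,K>0$ and all large $N$,
\begin{equation}\label{eq:superexp}
\PP\big[\,|n^{-1}\log\cE(D_N)-\log q|>\delta\,\big]\le\ee^{-KN}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{F:F(D_N)=0\}$. Let $T_m$ be the orthogonal projection onto $\cP_m$, which is Taylor truncation. By the Cauchy--Schwarz inequality and the multinomial theorem,
\begin{equation}\label{eq:tail}
|F(u)-T_mF(u)|^2\le\|F\|^2\sum_{j>m}\frac{|u|^{2j}}{j!}.
\end{equation}
Fix a small $\varepsilon>0$ and put
\[
\ell=\lfloor(1-\varepsilon)n\rfloor,\qquad m=\lfloor(1-2\varepsilon)n\rfloor,\qquad r=\lceil(3d\varepsilon)^{1/d}n\rceil .
\]
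For large $N$ we have $r<m$ and $\dim\cP_\ell\le(1-\varepsilon/2)N$. In Steps 1--4 we work on the event of Lemma \ref{lem:norming} for the degree $\ell$, which has probability at least $1-\ee^{-KN}$.

\medskip\noindent\underline{Step 1:} We show that $\vartheta:=\|T_m\Pi\|=\|\Pi T_m\|$ is superexponentially small.

Choose $R$ such that $Q$ lies in the ball of radius $R$ about the origin. Let $F(D_N)=0$ and $\|F\|=1$. For large $N$ we have $\sigma_N^2R^2\le\ell/2$, so \eqref{eq:tail} gives
\[
|T_\ell F(\sigma_NX_i)|^2\le\frac{(\sigma_NR)^{2\ell}}{\ell!}\qquad\text{whenever }X_i\in Q.
\]
Lemma \ref{lem:norming}, applied to $x\mapsto T_\ell F(\sigma_Nx)$, yields $c_\alpha^2\sigma_N^{2|\alpha|}\le(A\sigma_NR)^{2\ell}/\ell!$ for $|\alpha|\le\ell$. For $|\alpha|=j\le m$ we have $\alpha!\le j!$ and $\ell!/j!\ge(\ell/\ee)^{\ell-j}$. Summing over these at most $N$ indices, we obtain for large $N$
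\[
\vartheta^2\le N(AR)^{2\ell}\Big(\frac{\ee\,\sigma_N^2}{\ell}\Big)^{\ell-m}.
\]
Since $\sigma_N^2/\ell\to0$ and $\ell-m\sim\varepsilon n$, this deterministic bound is eventually smaller than $\ee^{-Ln}$ for every fixed $L$.

\medskip\noindent\underline{Step 2:} We prove the upper bound. Let $1<\theta<1/q$. By \eqref{eq:power} and \eqref{eq:tail},
\[
k_N(u,u)\le2\vartheta^2+2\ee^{-|u|^2}\sum_{j>m}\frac{|u|^{2j}}{j!}
\le2\vartheta^2+2\theta^{-m}\ee^{(\theta-1)|u|^2}.
\]
The last function is $\mu^y$-integrable, because $\theta-1<1/(2s^2)$. Hence
\begin{equation}\label{eq:up}
\Eav(D_N)\le2\vartheta^2+C_\theta\,\theta^{-m}.
\end{equation}

\medskip\noindent\underline{Step 3:} We find an element of $W=u_1^{m+1}\cP_r$ that the design almost fails to see.

Let $S$ be the range of $I-\Pi$, so that $\dim S\le N$, and let $S_0=(I-\Pi)\cP_m\subseteq S$. Once $\vartheta\le1/2$, we have $\|p\|\le2\|(I-\Pi)p\|$ on $\cP_m$. Therefore
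\[
\dim S_0=\dim\cP_m\ge\frac{(m+1)^d}{d!}\ge(1-2d\varepsilon)N .
\]
So $\dim(S\ominus S_0)\le2d\varepsilon N$, whereas $\dim W\ge r^d/d!\ge3d\varepsilon N$. For large $N$ there is thus an $F\in W$ with
\[
\|F\|=1,\qquad F\perp S\ominus S_0,\qquad\int\ee^{-|u|^2/2}\,\Pi F(u)\,\mu^y(\mathrm du)=0.
\]
Then $(I-\Pi)F=(I-\Pi)p$ for some $p\in\cP_m$ with $\|p\|\le2$. Since $W\perp\cP_m$,
\[
\|(I-\Pi)F\|^2=\langle F,(I-\Pi)p\rangle=-\langle F,\Pi p\rangle\le2\vartheta.
\]
The function $f-m_N^f$ corresponds to $\Pi F$ and is admissible for $\cE_0$. Consequently
\begin{equation}\label{eq:low}
\cE_0(D_N)^{1/2}\ge\|f-m_N^f\|_{L^2_{\mu^y}}\ge\|f\|_{L^2_{\mu^y}}-\sqrt{2\vartheta}.
\end{equation}

\medskip\noindent\underline{Step 4:} We bound $\|f\|_{L^2_{\mu^y}}$ from below. Write $F(u)=u_1^{m+1}g(u/\sqrt m)$ with $g=\sum_\beta g_\beta x^\beta\in\cP_r$. Since $m+1+r\le2m$,
\[
1=\sum_\beta g_\beta^2\,m^{-|\beta|}(m+1+\beta_1)!\,\beta_2!\cdots\beta_d!\le N\,2^r(m+1)!\,[g]^2 .
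\]
For $\eta\in(0,1)$ let $Q_\eta=(\sqrt q,0,\dots,0)+[0,\eta]^d$. By Lemma \ref{lem:remez} there is a $t_\eta>0$ such that $|g|\ge t_\eta^r[g]$ on at least half of $Q_\eta$. For $u\in\sqrt m\,Q_\eta$, Assumption \ref{ass} gives
\[
u_1^{2(m+1)}\,\ee^{-|u|^2}\pi^y(u)\ge(qm)^{m+1}\exp(-m-C\eta m-C\sqrt m).
\]
Integrating and using Stirling's formula, we obtain
\begin{equation}\label{eq:W}
\|f\|_{L^2_{\mu^y}}^2\ge q^n\exp\big(-C\eta n-C_\eta r-o(n)\big),
\end{equation}
where $C$ is independent of $\eta$ and $\varepsilon$, and $C_\eta$ is independent of $\varepsilon$.

\medskip\noindent\underline{Step 5:} Given $\delta$, choose $\theta$ close to $1/q$, then $\eta$ small, and then $\varepsilon$ small. The bounds \eqref{eq:up}--\eqref{eq:W} and Proposition \ref{prop:compare} give \eqref{eq:superexp}.

For (i), apply the standard inequality
\[
P_N(E)\le\frac{\log2+\mathrm{KL}(P_N\,\|\,\nu^{\otimes N})}{\log(1/\nu^{\otimes N}(E))}
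\]
to the event in \eqref{eq:superexp}, and let $K\to\infty$.

For (ii), the event of Lemma \ref{lem:norming} fails with $P_N$-probability at most $C^N\ee^{-KN}$, where $K$ is arbitrary. The Borel--Cantelli lemma gives almost sure convergence. Since $\cE\le1$ and $n=O(N)$, the claim for $\EE[\cE(D_N)]$ follows as well.

The last quantity in (ii) is at most $\EE[\Eav(D_N)]$. For the lower bound, fix an orthonormal basis of the deterministic space $W$, and let $f_j\in\mathcal B$ be the at most $N$ corresponding functions. On the event of Lemma \ref{lem:norming}, the function $f$ of Step 3 satisfies
\[
\sum_j\|f_j-m_N^{f_j}\|^2_{L^2_{\mu^y}}\ge\|f-m_N^f\|^2_{L^2_{\mu^y}}.
\]
Take expectations, use \eqref{eq:low} and \eqref{eq:W}, and select the largest term.
\end{proof}

From here on $d=1$, and we write $u=\sqrt N\,w$ and $u^i=\sqrt N\,\xi_i$. If $G(z)=\sum_jg_jz^j$ and $F(z)=G(z/\sqrt N)$, then $\|F\|^2$ equals
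\[
\|G\|_N^2:=\sum_jj!\,N^{-j}g_j^2=\frac N\pi\int_\C|G(z)|^2\,\ee^{-N|z|^2}\dd A(z),
\]
where $\mathrm dA$ is area measure. By \eqref{eq:power},
\begin{equation}\label{eq:test}
G(w)^2\le\ee^{u^2}k_N(u,u)\,\|G\|_N^2\qquad\text{whenever }G(\xi_1)=\dots=G(\xi_N)=0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:product}]
By stationarity we may take $u=0$, and we may assume that no $\xi_i$ is zero. For $0<|x|\le1$ let $\phi_x(z)=(1-z/x)\,\ee^{xz}$. Then
\[
|\phi_x(z)|^2\ee^{-|z|^2}=\frac{|z-x|^2\,\ee^{-|z-x|^2}}{h(x)},
\qquad\text{so}\qquad
\|\phi_x^N\|_N^2=\frac{N!}{N^Nh(x)^N}.
\]
For $|x|>1$ let $\phi_x(z)=\phi_1(z/x)$. The series for the norm shows that $\|\phi_x^N\|_N\le\|\phi_1^N\|_N$, and $h(x)=h(1)$.

The function $G=\prod_i\phi_{\xi_i}$ vanishes at every $\xi_i$, and $G(0)=1$. H\"older's inequality gives
\[
\|G\|_N^2\le\prod_i\|\phi_{\xi_i}^N\|_N^{2/N}\le\frac{N!}{N^N}\prod_ih(\xi_i)^{-1}.
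\]
The claim follows from \eqref{eq:test}.
\end{proof}

Theorems \ref{thm:const} and \ref{thm:best} need three more lemmas. The first shows that, in Proposition \ref{prop:product}, a displaced point costs more at one of the locations $\pm u$ than it gains at the other.

\begin{lemma}\label{lem:sym}
If $0<w^2\le0.205$, then for all $\xi\in\R$,
\[
\tfrac12\big(h(w-\xi)+h(w+\xi)\big)\ge h(w)\big(1+\tfrac1{50}\min(\xi^2,1)\big).
\]
\end{lemma}

\begin{proof}
We may take $w>0$ and $\xi\ge0$. If $w+\xi>1$, the left side is at least $1/(2\ee)>0.18$, while $h(w)<0.17$.

Otherwise put $x=\xi^2\le(1-w)^2$. Using $\sinh t\le t\cosh t$ and $\cosh t\ge1+t^2/2$, we find
\[
\frac{h(w-\xi)+h(w+\xi)}{2h(w)}
=\ee^{-x}\Big[\Big(1+\frac x{w^2}\Big)\cosh(2w\xi)-\frac{2\xi}w\sinh(2w\xi)\Big]
\ge\ee^{-x}(1+ax),
\]
where $a=w^{-2}-4+2w^2$. If $w^2\le1/6$, then $a\ge2$ and $\ee^x\le1+1.72x$. If $w^2>1/6$, then $a\ge1.28$ and $x\le0.36$, so that $\ee^x\le1+1.21x$. In both cases $\ee^{-x}(1+ax)\ge1+0.07x/\ee\ge1+x/50$.
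\end{proof}

For the sharp constants we use Blaschke factors. For real $\xi$ let
\[
b(z,\xi)=\frac{z-\xi}{1-\xi z}\quad\text{if }|\xi|<1,\qquad b(z,\xi)=1\quad\text{otherwise},
\]
and put $\psi(w)=(1-w^2)(1-3w^2)$. Uniformly for $w$ in a compact subset of $(-1,1)$ and for all $\xi\in\R$,
\begin{equation}\label{eq:expand}
b(w,\xi)^2=w^2-2w(1-w^2)\,\xi+\psi(w)\,\xi^2+O\big(\min(|\xi|^3,\xi^2)\big).
\end{equation}

\begin{lemma}\label{lem:upper}
Suppose the $u^i$ are distinct, and let $B_t(z)=\prod_ib(z/\sqrt t,u^i/\sqrt t)$. If $u^2<N$, then
\begin{equation}\label{eq:crude}
k_N(u,u)\le\ee^{N-u^2}B_N(u)^2.
\end{equation}
Let $I_N=[N-N^{2/3},N+N^{2/3}]$, $g_N(t)=t^N\ee^{-t}/N!$ and $p_N=\int_{I_N}g_N(t)\dd t$, so that $p_N\to1$. If $u^2<N-N^{2/3}$, then
\begin{equation}\label{eq:fine}
k_N(u,u)\le\frac{\ee^{-u^2}}{p_N^2\,N!}\int_{I_N}\frac{t^NB_t(u)^2}{1-u^2/t}\,g_N(t)\dd t.
\end{equation}
\end{lemma}

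\begin{proof}
Let $F(D_N)=0$ and $\|F\|=1$. The quotient $F/B_t$ is analytic on the closed disc of radius $\sqrt t$, and has the same modulus as $F$ on its boundary. The maximum principle with $t=N$ gives \eqref{eq:crude}.

Let $M(t)$ be the mean of $|F|^2$ over the circle of radius $\sqrt t$, so that $\int_0^\infty M(t)\ee^{-t}\dd t=1$. The Cauchy--Schwarz inequality for the Taylor series of $F/B_t$ gives
\[
|F(u)|\le M(t)^{1/2}\,|B_t(u)|\,(1-u^2/t)^{-1/2}.
\]
We multiply by $g_N(t)$, integrate over $I_N$ and apply the Cauchy--Schwarz inequality again, to obtain
\[
p_N^2F(u)^2\le\int_{I_N}\frac{B_t(u)^2}{1-u^2/t}\,g_N(t)^2\,\ee^t\dd t.
\]
By \eqref{eq:power}, this is \eqref{eq:fine}.
\end{proof}

The next lemma is the matching lower bound. It allows the design measure to change with $N$. We write $\tau_N(u)=u^{2N}\ee^{-u^2}/N!$.

\begin{lemma}\label{lem:lower}
Let $w=w_N\to w_\infty$ with $0<|w_\infty|<1$, and fix $r$ with $2|w_\infty|/(1+w_\infty^2)<r<1$. Let $\xi_1,\dots,\xi_N$ be independent copies of a random variable $\xi$ whose law may depend on $N$, and put $\xi'=\xi\,\mathrm I_{\{|\xi|\le r\}}$. If $N\,\EE\min(\xi^2,1)$ and $N\,\EE\xi'$ are bounded, then
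\[
\EE[k_N(u,u)]\ge(1-o(1))\,\frac{\tau_N(u)}{1-w^2}\Big(\frac{\EE[b(w,\xi')^2]}{w^2}\Big)^N .
\]
\end{lemma}

\begin{proof}
Fix an integer $J\ge3$. In this proof $C$ is independent of $J$, and $N$ is large depending on $J$.

\medskip\noindent\underline{Step 1:} We replace the Blaschke factors by polynomials. Define
\[
\phi(z,\xi)=b(z,\xi)\big(1-(\xi z)^J\big)\quad\text{if }|\xi|\le r,\qquad
\phi(z,\xi)=\phi(rz/\xi,r)\quad\text{if }|\xi|>r.
\]
This is a polynomial in $z$ of degree at most $J$. It vanishes at $z=\xi$, its coefficients are bounded in $\xi$, and $\phi(z,0)=z$. We have
\begin{align}
|\phi(z,\xi)|^2&\le1+3r^{J-2}\min(\xi^2,1)\qquad\text{for }|z|\le1,\label{eq:phi1}\\
\phi(w,\xi)^2&\ge b(w,\xi')^2-2r^{J-2}\min(\xi^2,1).\label{eq:phi2}
\end{align}
Both follow from $|b|\le1$ on the closed unit disc and $\min(|\xi|,r)^J\le r^{J-2}\min(\xi^2,1)$. For \eqref{eq:phi2} with $|\xi|>r$ we also use that, by the choice of $r$,
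\[
|b(rw/\xi,r)|\ge\frac{r-|w|}{1-r|w|}\ge|w|=|b(w,0)|.
\]

\medskip\noindent\underline{Step 2:} We choose a random test function whose moments factorize. Let
\[
G_0(z)=\sum_{j=0}^{J-1}(wz)^j,\qquad
G(z)=G_0(z)\prod_{i=1}^N\phi(w,\xi_i)\,\phi(z,\xi_i),\qquad
\Lambda=\EE[\phi(w,\xi)^2].
\]
Since $\xi\to0$ in probability, $\Lambda\to w_\infty^2$. By \eqref{eq:test} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\EE[k_N(u,u)]\ge\ee^{-u^2}\,\frac{(\EE\,G(w))^2}{\EE\|G\|_N^2}.
\end{equation}
By independence, $\EE\,G(w)=G_0(w)\Lambda^N$ and
\[
\EE\|G\|_N^2=\Lambda^N\,\frac N\pi\int_\C|G_0|^2\chi_N^N\dd A,\qquad
\chi_N(z)=\Big(|z|^2+\frac{\Delta_N(z)}N\Big)\ee^{-|z|^2}\ge0,
\]
where
\[
\Delta_N(z)=\frac N\Lambda\,\EE\big[\phi(w,\xi)^2\big(|\phi(z,\xi)|^2-|z|^2\big)\big].
\]

\medskip\noindent\underline{Step 3:} We estimate the integral. The expression inside the last expectation is a polynomial in $z,\bar z$ of degree at most $2J$. Each of its coefficients is a bounded function of $\xi$ that is polynomial on $[-r,r]$ and vanishes at $0$. It is therefore a bounded multiple of $\xi'$ plus $O(\min(\xi^2,1))$, uniformly in $N$. By the hypotheses, the coefficients of $\Delta_N$ are bounded in $N$. By \eqref{eq:phi1}, moreover, $\Delta_N\le Cr^J$ on the unit circle.

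It follows that $\chi_N\to|z|^2\ee^{-|z|^2}$ uniformly on $\C$, and that $\int|G_0|^2\chi_N\dd A$ is bounded. Fix $\delta\in(0,1/2)$. Outside the annulus $||z|-1|\le\delta$ we eventually have $\chi_N\le\ee^{-1}-c_\delta$ with $c_\delta>0$. The contribution of this region is thus negligible compared with $N!/N^N\ge\ee^{-N}$. Inside the annulus,
\[
\chi_N^N\le|z|^{2N}\ee^{-N|z|^2}\exp\big(\Delta_N(z)/|z|^2\big)
\le|z|^{2N}\ee^{-N|z|^2}\exp(Cr^J+C_J\delta).
\]
Also
\[
\|z^NG_0\|_N^2=\sum_{j=0}^{J-1}w^{2j}\frac{(N+j)!}{N^{N+j}}\sim G_0(w)\frac{N!}{N^N}.
\]
Since $\delta$ is arbitrary, $\EE\|G\|_N^2\le(1+o(1))\,\ee^{Cr^J}\Lambda^NG_0(w)\,N!/N^N$.

\medskip\noindent\underline{Step 4:} Inserting this into \eqref{eq:cs} gives
\[
\EE[k_N(u,u)]\ge(1-o(1))\,\ee^{-Cr^J}\,\frac{1-w^{2J}}{1-w^2}\,\tau_N(u)\Big(\frac\Lambda{w^2}\Big)^N .
\]
By \eqref{eq:phi2}, $\Lambda\ge\EE[b(w,\xi')^2]\,(1-Cr^J/N)$. Letting $N\to\infty$ and then $J\to\infty$ proves the lemma.
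\end{proof}

In the next two proofs $\mu^y=\cN(0,s^2)$. Under the probability measure proportional to $\tau_N\dd\mu^y$, the variable $u^2/q$ has the Gamma distribution with shape $N+\frac12$. With $L_N=\{u:|w^2-q|\le N^{-1/3}\}$, Chebyshev's inequality therefore gives
\begin{equation}\label{eq:laplace}
\int_{L_N}\tau_N\dd\mu^y\sim\int_\R\tau_N\dd\mu^y
=\frac{q^{N+1/2}\,\Gamma(N+\frac12)}{\sqrt{2\pi}\,s\,N!}\sim(1-q)\,a_N .
\end{equation}
Since $1/(2s^2)=1/q-1>\log(1/q)$, we can fix $w_1\in(\sqrt q,1)$ and $q_1<q$ such that
\begin{equation}\label{eq:far}
\int_{|w|>w_1}k_N(u,u)\,\mu^y(\mathrm du)\le2\exp\Big(-\frac{Nw_1^2}{2s^2}\Big)=2q_1^N
\end{equation}
for every design. We also use that $x\mapsto x\,\ee^{1-x/q}$ attains its maximum $q$ only at $x=q$.

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $X\sim\nu$. Since $\psi(\sqrt q)/q=(1-3q)/(2s^2)$ and $1-3q=(1-4s^2)/(1+2s^2)$, the claimed limit is $\Theta:=\exp(\sigma^2\psi(\sqrt q)/q)$.

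\medskip\noindent\underline{Step 1:} For the lower bound take $\xi=X/\sqrt N$, and fix $r$ as in Lemma \ref{lem:lower} for $w_\infty=\pm\sqrt q$. We have $N\,\EE\min(\xi^2,1)\le\sigma^2$. Since $\EE X=0$, dominated convergence gives
\[
N|\EE\xi'|\le r^{-1}\EE\big[X^2\,\mathrm I_{\{|X|>r\sqrt N\}}\big]\to0,\qquad
N\,\EE\xi'^2\to\sigma^2,\qquad N\,\EE\min(|\xi|^3,\xi^2)\to0.
\]
By \eqref{eq:expand}, $(\EE[b(w,\xi')^2]/w^2)^N\to\Theta$ whenever $w^2\to q$. Lemma \ref{lem:lower} holds along arbitrary sequences, so uniformly on $L_N$,
\[
\EE[k_N(u,u)]\ge(\Theta-o(1))\,\frac{\tau_N(u)}{1-q}.
\]
By \eqref{eq:laplace}, $\liminf e(N,\nu)/a_N\ge\Theta$.

\medskip\noindent\underline{Step 2:} For the upper bound, note that the points are almost surely distinct. By \eqref{eq:expand}, uniformly for $|w|\le w_1$ and $t\in I_N$,
\[
t\,\EE\big[b(u/\sqrt t,X/\sqrt t)^2\big]=u^2+\sigma^2\psi(w)+o(1).
\]
Taking expectations in \eqref{eq:fine}, we obtain uniformly for $|w|\le w_1$
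\[
\EE[k_N(u,u)]\le(1+o(1))\,\frac{\ee^{-u^2}\big(u^2+\sigma^2\psi(w)+o(1)\big)^N}{N!\,(1-w^2)}.
\]
Fix a small $\delta>0$. Where $|w^2-q|\le\delta$, the right side is at most $(\Theta+C\delta+o(1))\,\tau_N(u)/(1-q)$. Elsewhere in $|w|\le w_1$, its product with $\pi^y(u)$ is at most
\[
C\big[(w^2+C/N)\,\ee^{1-w^2/q}\big]^N,
\]
which is exponentially smaller than $q^N$. Together with \eqref{eq:laplace} and \eqref{eq:far}, this gives $\limsup e(N,\nu)/a_N\le\Theta+C\delta$. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
\underline{Part (i):} Here $q\le1/5$. Theorem \ref{thm:const} with $\sigma\to0$ gives $\limsup e_*(N)/a_N\le1$. For the lower bound, define
\[
R_N(\nu,u)=\frac{1-q}{2\tau_N(u)}\,\EE_\nu\big[k_N(u,u)+k_N(-u,-u)\big].
\]
By the symmetry of $\mu^y$ and \eqref{eq:laplace}, it suffices to show that $\liminf R_N(\nu_N,u_N)\ge1$ for all sequences of measures $\nu_N$ and points $u_N=\sqrt N\,w_N$ with $w=w_N\to\sqrt q$.

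Let $\sqrt N\,\xi\sim\nu_N$, and define $r$ and $\xi'$ as in Lemma \ref{lem:lower}. Proposition \ref{prop:product} and independence give
\begin{equation}\label{eq:R}
R_N\ge\frac{1-q}2\Big[\Big(\frac{\EE\,h(w-\xi)}{h(w)}\Big)^N+\Big(\frac{\EE\,h(w+\xi)}{h(w)}\Big)^N\Big].
\end{equation}
Every subsequence has a further subsequence along which one of the following three cases occurs.

\emph{Case 1: $N\,\EE\min(\xi^2,1)\to\infty$.} By \eqref{eq:R}, the convexity of $x\mapsto x^N$ and Lemma \ref{lem:sym},
\[
R_N\ge(1-q)\big(1+\tfrac1{50}\EE\min(\xi^2,1)\big)^N\to\infty .
\]

\emph{Case 2: $N\,\EE\min(\xi^2,1)$ is bounded and $N|\EE\xi'|\to\infty$.} The function $h$ is bounded and has a Lipschitz derivative, so
\[
\EE\,h(w\pm\xi)=h(w)\pm h'(w)\,\EE\xi'+O(1/N).
\]
Since $h'(\sqrt q)>0$, the larger term in \eqref{eq:R} tends to infinity.

\emph{Case 3: both sequences are bounded.} We apply Lemma \ref{lem:lower} at $w$ and at $-w$, and use convexity, to obtain
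\[
R_N\ge(1-o(1))\Big(\frac{\EE[b(w,\xi')^2+b(-w,\xi')^2]}{2w^2}\Big)^N .
\]
For $|x|<1$, the identity $1-b(w,x)^2=(1-w^2)(1-x^2)/(1-wx)^2$ yields
\[
\frac{b(w,x)^2+b(-w,x)^2}2-w^2
=(1-w^2)\,x^2\,\frac{1-3w^2+w^2(1+w^2)x^2}{(1-w^2x^2)^2}.
\]
This is nonnegative, because $w^2<1/3$. Hence $R_N\ge1-o(1)$.

This proves $e_*(N)/a_N\to1$. The second claim is Theorem \ref{thm:const} with $\sigma=s$.

\medskip\noindent\underline{Part (ii):} Here $q>1/3$, so $\psi(\sqrt q)<0$. Take $\xi\sim\cN(0,\varepsilon)$. By \eqref{eq:crude} and \eqref{eq:expand}, for $|w|\le w_1$,
\[
\EE[k_N(u,u)]\,\pi^y(u)\le C\Big[\big(w^2+\varepsilon\psi(w)+C\varepsilon^{3/2}\big)\,\ee^{1-w^2/q}\Big]^N,
\]
with $C$ independent of $\varepsilon$. Fix a neighbourhood of $\{\pm\sqrt q\}$ on which $\psi$ is negative and bounded away from zero. For small $\varepsilon$, the bracket is at most $q-c\varepsilon$ on this neighbourhood, and at most $q-c+C\varepsilon$ outside it. We fix $\varepsilon$ so that both numbers are below $q$. Integrating over $|u|\le w_1\sqrt N$ and adding \eqref{eq:far} proves the first claim. The second then follows from Theorem \ref{thm:const}.
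\end{proof}

\begin{proof}[Proof of \eqref{eq:unif}]
We first keep $\lambda=1$. Suppose that $u$ and the distinct points $u^i$ lie in $[-R,R]$, and put $p(u)=\prod_i(u-u^i)$. For $N\ge4R^2$, Proposition \ref{prop:product} gives $k_N(u,u)\ge\ee^{-4R^2}p(u)^2/N!$. For large $N$ and $t\in I_N$,
\[
t^NB_t(u)^2=p(u)^2\prod_i(1-uu^i/t)^{-2}\le C_R\,p(u)^2,
\]
so \eqref{eq:fine} gives $k_N(u,u)\le C_R\,p(u)^2/N!$.

We now restore $\lambda$ and take expectations. Uniformly for $|u|\le1$ and bounded $\epsilon>0$,
\[
\EE_\nu[k_N(u,u)]\asymp\frac{(u^2+\epsilon^2/3)^N}{\lambda^{2N}N!}.
\]
Since $\int_0^1(u^2+a)^N\dd u\asymp(1+a)^N/(N+1)$ uniformly for bounded $a\ge0$, the first claim follows. Letting $\epsilon\to0$ gives the upper bound on $e_*(N)$.

For an arbitrary $\nu$, Proposition \ref{prop:product}, convexity and Lemma \ref{lem:sym} give
\[
\tfrac12\,\EE_\nu\big[k_N(u,u)+k_N(-u,-u)\big]\ge\tau_N(u/\lambda)
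\qquad\text{for }|u|\le1\text{ and }N\ge5/\lambda^2 .
\]
Integrating over $[-1,1]$ gives the lower bound on $e_*(N)$.
\end{proof}

\end{document}
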